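\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ip}{I_{\mathrm{prod}}}
\newcommand{\Is}{I_{\mathrm{seq}}}
\newcommand{\bR}{\mathbf{R}}

\begin{document}

\title{The Price of Product Reproductions\\ under Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under logarithmic loss, a decoder can be asked for one distribution per source symbol, or for one distribution on the whole source sequence. We determine how far apart these problems can be for separately encoded memoryless sources with finite alphabets. In the CEO problem without conditional independence, the optimal distortions differ by at most $I(X;Y_1,\dots,Y_m)/e$, and the constant is best possible when the number of encoders is unrestricted. In the same setting we characterize, up to scaling and uniform approximation, all pairs of sum-rate distortion curves that occur. We also separate the two problems with two encoders, and find both rate distortion regions for the three K\"orner--Marton sources when the modulo-two sum is recovered losslessly.
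\end{abstract}

\section{Introduction}

There are two natural meanings for a soft estimate of a source sequence $X^n$. A \emph{product reproduction} assigns a distribution to each symbol separately. A \emph{sequence reproduction} is an arbitrary distribution on $\mathcal X^n$. Under logarithmic loss, the first gives an ordinary rate distortion problem with an additive distortion measure. The second is equivalent to list decoding, and is the form used in distributed information-theoretic clustering \cite{PPM}.

Courtade and Weissman \cite{CW} proved that the two problems have the same rate distortion region in the following cases:
\begin{itemize}
\item The CEO problem with any number of encoders whose observations are conditionally independent given $X$. This includes the case of one encoder, and the joint estimation problem of Courtade and Wesel \cite{CWe}.
\item The multiterminal source coding problem with two arbitrarily correlated sources, each subject to its own distortion constraint.
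\end{itemize}
In both cases the equality is a by-product of a single-letter converse. Its statement, however, makes sense for every network, including those whose rate distortion region is unknown. Is it a general property of memoryless sources? If not, how much can be lost by insisting on product reproductions? We have not found these questions in the literature.

The equality turns out to fail, because structured codes in the style of K\"orner and Marton \cite{KM} can leave the decoder with a hash that it cannot decode. Such a hash shortens a list, but may say nothing about any one symbol. A single encoder would send source symbols instead. Separate encoders may be unable to do so, because the same hash is needed for another purpose.

What survives in every network is an inequality, which we obtain by shortening a code. Its integral form is a relative of the area theorem for EXIT functions \cite{AKtB}. Most of our effort goes into showing that nothing more survives. This requires converses that hold for all codes in networks built for linear ones, and we obtain them from entropy inequalities for sums of independent random variables \cite{KV,Tao}.

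\subsection{Our Contributions}

Let $m$ encoders observe $Y_1,\dots,Y_m$, jointly distributed with $X$ in an arbitrary way on finite alphabets, and let $J=I(X;Y_1,\dots,Y_m)$. Write the optimal distortions at sum rate $R$ as $H(X)-\Ip(R)$ and $H(X)-\Is(R)$. We show that
\begin{align}
\Is(R)-R\,\Is'(R)\;\le\;\Ip(R)\;\le\;\Is(R). \label{eq:intro}
\end{align}
Our main result is that these are the only relations between the two concave curves. After scaling, every pair satisfying \eqref{eq:intro} is a uniform limit of pairs that occur, in networks with a growing number of encoders. In particular, the supremum of $(\Is-\Ip)/J$ over all networks is exactly $1/e$, and $\Is/\Ip$ is unbounded.

We also show that neither equality in \cite{CW} extends to the next case. Without conditional independence, the CEO equality fails for two encoders and quaternary alphabets. The multiterminal equality fails for three binary sources, for which we determine both regions under the constraint that one source is recovered losslessly.

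\subsection{Organization}

Section \ref{sec:def} defines the two problems. Section \ref{sec:ceo} proves \eqref{eq:intro} and its converse, and gives the two-encoder example. Section \ref{sec:mt} treats three binary sources, and Section \ref{sec:conc} describes what remains open. Three lemmas are proved in the appendices.

\section{Problem Definition}\label{sec:def}

Information is measured in bits, $h_2$ is the binary entropy function, $[n]=\{1,\dots,n\}$ and $[x]^+=\max\{x,0\}$. For $S\subseteq[n]$ we write $X_S=(X_j)_{j\in S}$. A \emph{random set of density $\delta$} contains each $j\in[n]$ with probability $\delta$, independently of everything else. Derivatives of concave functions are right derivatives.

A \emph{network} is any joint distribution of $(X,Y_1,\dots,Y_m)$ on finite alphabets. The source sequences consist of $n$ independent copies. A code of blocklength $n$ and rates $\bR=(R_1,\dots,R_m)$ consists of messages $F_i=g_i(Y_i^n)$, where $F_i$ takes at most $2^{nR_i}$ values. From $F=(F_1,\dots,F_m)$ the decoder forms a distribution $\hat x$ on $\mathcal X^n$ and suffers the distortion
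\[
\frac1n\log\frac{1}{\hat x(X^n)} .
\]
By the nonnegativity of relative entropy, the least expected distortion is $\frac1nH(X^n|F)$ when $\hat x$ is arbitrary, and $\frac1n\sum_jH(X_j|F)$ when $\hat x$ must be a product distribution.

\begin{definition}
Let
\[
\Ip(\bR)=\sup\frac1n\sum_{j=1}^nI(X_j;F),\qquad \Is(\bR)=\sup\frac1nI(X^n;F),
\]
where the suprema are over all blocklengths and all codes of rates $\bR$. For a scalar $R$, define $\Ip(R)$ and $\Is(R)$ in the same way under the constraint $\sum_iR_i\le R$.
\end{definition}

Both quantities are at most $J$ and at most the sum rate. By time-sharing they are continuous, concave and nondecreasing, both in $R$ and along each ray $r\mapsto r\bR$. Since the $X_j$ are independent, a random set $S$ of density $\delta$ satisfies
\begin{align}
\delta\sum_{j=1}^nI(X_j;F)\le I(X_S;F|S). \label{eq:super}
\end{align}
The case $\delta=1$ gives $\Ip\le\Is$.

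\begin{remark}
The sequence problem has two other readings. First, repeating a code and listing the conditionally typical sequences gives lists of exponent $\frac1nH(X^n|F)$, and the list form of Fano's inequality gives a matching converse, as in \cite{CW}. Second, $H(X^n|F)=\sum_jH(X_j|F,X^{j-1})$ is the loss of a symbolwise decoder that is shown the past source symbols. Thus $\Is-\Ip$ is also the value of feed-forward \cite{WM} under logarithmic loss.
\end{remark}

\section{The CEO Problem}\label{sec:ceo}

\subsection{Inner Bound}

We first show that good codes for sequence reproductions yield codes for product reproductions at higher rates.

\begin{theorem}\label{thm:short}
For every network, every rate vector $\bR$ and every $\theta\in(0,1)$,
\begin{align}
\Is(\theta\bR)\le\theta\,\Is(\bR)+(1-\theta)\,\Ip(\bR). \label{eq:chord}
\end{align}
The same holds with a sum rate in place of $\bR$.
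\end{theorem}

\begin{proof}
Take a code of blocklength $n$ and rates $\theta\bR$, and let $k=\lceil\theta n\rceil$. For $T\subseteq[n]$ with $|T|\le n-k$, let $V_T$ denote all the variables $X_j,Y_{1,j},\dots,Y_{m,j}$ with $j\in T$. Fixing the value of $V_T$ leaves a code on the remaining coordinates. Its blocklength is at least $\theta n$, so its rates are at most $\bR$. Since $X_{T^c}$ is independent of $V_T$,
\begin{align*}
\sum_{j\notin T}I(X_j;F|X_T)&\le\sum_{j\notin T}I(X_j;F|V_T)\le(n-|T|)\,\Ip(\bR),\\
I(X_{T^c};F|X_T)&\le I(X_{T^c};F|V_T)\le(n-|T|)\,\Is(\bR).
\end{align*}
Expand $I(X^n;F)$ by the chain rule in a uniformly random order. The first line bounds the mean of each of the first $n-k$ terms, and the second line bounds the sum of the rest. Hence
\[
I(X^n;F)\le(n-k)\,\Ip(\bR)+k\,\Is(\bR).
\]
Applying this to many concatenated copies of the code makes $k/n$ tend to $\theta$.
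\end{proof}

Put $\sigma(r)=\Ip(r\bR)$ and $\phi(r)=\Is(r\bR)$. Theorem \ref{thm:short} says that, for $r<r'$, the line meeting the graph of $\phi$ at $r$ and $r'$ has intercept at most $\sigma(r')$. Letting $r'\downarrow r$ gives
\begin{align}
\phi(r)-r\phi'(r)\le\sigma(r)\le\phi(r)\qquad\text{for all }r>0. \label{eq:tangent}
\end{align}

\begin{corollary}\label{cor:e}
For every network and every rate vector or sum rate $\bR$,
\[
\Is(\bR)\le\int_0^1\Ip(\bR/\theta)\,d\theta\le\Ip(\bR)\left(1+\ln\frac{J}{\Ip(\bR)}\right)\le\Ip(\bR)+\frac Je ,
\]
where the third expression is read as $0$ if $\Ip(\bR)=0$.
\end{corollary}

\begin{proof}
Let $w(r)=\phi(r)-r\phi'(r)$. The function $\phi(r)/r$ vanishes at infinity and has derivative $-w(r)/r^2$, so
\begin{align}
\phi(r)=r\int_r^\infty\frac{w(u)}{u^2}\,du=\int_0^1w(r/\theta)\,d\theta. \label{eq:area}
\end{align}
Now take $r=1$, and use $w(1/\theta)\le\sigma(1/\theta)\le\min\{\sigma(1)/\theta,J\}$ and $s\ln(J/s)\le J/e$.
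\end{proof}

\subsection{A Matching Outer Bound}

Let $\mathcal C$ be the set of continuous, concave, nondecreasing functions on $[0,\infty)$ that vanish at $0$ and tend to $1$ at infinity.

\begin{definition}
A pair $(\sigma,\phi)\in\mathcal C^2$ is \emph{realizable} if, for every $\epsilon>0$, there are a network with $J>0$ and a number $\lambda>0$ such that the sum-rate curves satisfy
\[
\left|\frac{\Ip(\lambda r)}{J}-\sigma(r)\right|\le\epsilon,\qquad\left|\frac{\Is(\lambda r)}{J}-\phi(r)\right|\le\epsilon\qquad\text{for all }r\ge0 .
\]
The alphabets and the number of encoders may depend on $\epsilon$.
\end{definition}

We can now state our main result.

\begin{theorem}\label{thm:main}
A pair $(\sigma,\phi)\in\mathcal C^2$ is realizable if and only if it satisfies \eqref{eq:tangent}.
\end{theorem}

\begin{corollary}
Over all networks with $J>0$ and all rates, the supremum of $(\Is-\Ip)/J$ is $1/e$, and the ratio $\Is/\Ip$ is unbounded.
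\end{corollary}

\begin{proof}
The upper bound is Corollary \ref{cor:e}. For the rest, let $\sigma(r)=r$ and $\phi(r)=r(1-\ln r)$ for $0<r\le1$, and let both equal $1$ for $r>1$. Then $\phi-r\phi'=\sigma$, so the pair is realizable. Take $r=1/e$ for the first claim and $r$ small for the second.
\end{proof}

The networks in the proof of Theorem \ref{thm:main} are assembled from the following component.

\begin{definition}
A \emph{bank} of multiplicity $K$ with input $U=(U_1,\dots,U_L)\in\mathbb F_2^L$ consists of $K2^L$ encoders, indexed by $(v,\kappa)\in\mathbb F_2^L\times[K]$. Encoder $(v,\kappa)$ observes a fresh uniform bit $B_{v,\kappa}$. The \emph{output} of the bank is
\[
A=U+\sum_{v,\kappa}B_{v,\kappa}\,v\;\in\;\mathbb F_2^L .
\]
\end{definition}

We call the $L$ coordinates \emph{layers}. If all encoders of a bank apply the same matrix $\mathsf H$ to their sequences, a decoder that knows $A^n$ can compute $\mathsf HU_l^n$ for every layer $l$. The next lemma says that an arbitrary code does little better than one which treats the layers separately and identically. It is proved in Appendix \ref{app:bank}.

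\begin{lemma}\label{lem:bank}
Fix encoding functions of blocklength $n$ for a bank. Let $F_{\mathcal B}$ be the tuple of their messages, and let $n\rho$ be the average entropy of a message. There is a pair $(b,M)$, with $b$ uniform on $\mathbb F_2^n$ and $I(b;M)=n\rho$, for which the following holds. Whenever $(U^n,W,W')$ is independent of the bits of the bank,
\[
I(W;A^n,F_{\mathcal B}|W')\le I\big(W;(U_l^n+b^{(l)},M^{(l)})_{l\in[L]}\,\big|\,W'\big)+C_0\,n\sqrt L .
\]
Here the $(b^{(l)},M^{(l)})$ are fresh independent copies of $(b,M)$, and $C_0$ is an absolute constant.
\end{lemma}

We will feed one bank with layers of different sparsity. A common hash then determines the sparse layers and leaves the dense ones undecoded, and this produces the curve $\phi$. Further banks, for which hashing is of no use, raise the product curve to $\sigma$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
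The inequalities \eqref{eq:chord} and $\Ip\le\Is$ are preserved by scaling and limits, so every realizable pair satisfies \eqref{eq:tangent}. We assume \eqref{eq:tangent} and construct the networks in five steps.

\medskip\noindent\emph{Step 1: Discretization.}
The function $w=\phi-r\phi'$ is nondecreasing and right-continuous, with limits $0$ and $1$ at the ends of $(0,\infty)$. Let $q(u)=\min\{r:w(r)\ge u\}$ for $0<u<1$. By \eqref{eq:area},
\begin{align}
\phi(r)=\int_0^1\min\Big\{\frac r{q(u)},1\Big\}\,du,\qquad\phi'(r)=\int_{w(r)}^1\frac{du}{q(u)}. \label{eq:quantile}
\end{align}
Fix an integer $\ell\ge2$ and put $\eta=1/\ell$. For $k\in[\ell-1]$, choose rational numbers $t_k$, nondecreasing in $k$, and $c_k$ such that
\[
q(k\eta)\le t_k\le(1+\eta)\,q(k\eta),\qquad\sigma^{-1}(k\eta)\le c_k\le(1+\eta)\,\sigma^{-1}(k\eta).
\]
After rescaling the $r$-axis we may assume that every $t_k\le1$. Since $w\le\sigma$,
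\begin{align}
\sigma(t_k)\ge k\eta\qquad\text{and}\qquad\sigma(c_k)\ge k\eta. \label{eq:tc}
\end{align}
Sums over $k$ or $a$ below run over $[\ell-1]$.

\medskip\noindent\emph{Step 2: The network.}
Let $N$ be a large integer for which every $N/t_k$ is an integer. We use $N/t_k$ layers of \emph{type} $k$, so that $L=\sum_kN/t_k$. A layer $l$ of type $k$ has bits $Z_l$, $E_l$ and $E_l'$ with means $\frac12$, $\eta$ and $t_k$. All these bits are independent. The source is $X=(Z_1,\dots,Z_L)$.

Choose a positive integer $K_0$ for which every $K_a=\eta c_aK_0$ is an integer. The encoders are as follows.
\begin{itemize}
\item Bank $0$ has multiplicity $K_0$, and its input in layer $l$ is $E_lE_l'Z_l$.
\item Bank $a\in[\ell-1]$ has multiplicity $K_a$. Its input in layer $l$ is $E_l'Z_l$ if $E_l=1$ and $l$ has type at most $a$. Otherwise the input is a fresh uniform bit.
\item One last encoder observes all the $E_l$ and $E_l'$, and the outputs of all the banks.
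\end{itemize}
The observations reveal $Z_l$ exactly when $E_lE_l'=1$. Each type therefore contributes $\eta N$ to $J$, and $J=(1-\eta)N$. Put $\lambda=\eta K_02^L$. In what follows, $o(1)$ refers to $N\to\infty$, uniformly in $r$, the blocklength and the code.

\medskip\noindent\emph{Step 3: Achievability.}
The last encoder sends its whole observation, at rate $(\ell+2)L=o(\lambda)$.

If bank $a$ sends all its bits, at sum rate $\lambda c_a$, the decoder gains $a\eta N$ bits about each $X_j$. Given $r$, take the largest $a\le\ell-1$ with $a\eta\le\sigma(r)$, using no bank if $a=0$. This gives
\[
\Ip\big(\lambda((1+\eta)r+o(1))\big)\ge N(\sigma(r)-\eta).
\]

Suppose instead that all encoders of bank $0$ apply one uniformly random binary matrix with $\lfloor\eta xn\rfloor$ rows, at sum rate at most $\lambda x$. The resulting hash of layer $l$ carries information equal to the rank of the columns $j$ with $E_{l,j}E'_{l,j}=1$. For type $k$, this rank divided by $n$ converges in mean to $\eta\min\{x,t_k\}$ as $n\to\infty$. With $x=(1+\eta)r$, formula \eqref{eq:quantile} gives
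\[
\Is\big(\lambda((1+\eta)r+o(1))\big)\ge N\eta\sum_k\min\Big\{\frac{r}{q(k\eta)},1\Big\}\ge N(\phi(r)-\eta).
\]
Functions in $\mathcal C$ are concave and uniformly continuous, so
\begin{align}
\frac{\Ip(\lambda r)}N\ge\sigma(r)-2\eta-o(1),\qquad\frac{\Is(\lambda r)}N\ge\phi(r)-2\eta-o(1). \label{eq:ach}
\end{align}

\medskip\noindent\emph{Step 4: Reduction to one layer.}
Take any code of sum rate $\lambda r$, with $r>0$. Let $n\rho_a$ be the average message entropy in bank $a$, and let $(b_a,M_a)$ be the pair given by Lemma \ref{lem:bank}. Put
\[
x=\frac{\rho_0}\eta,\qquad\beta_a=\frac{\rho_a}{1-\eta},\qquad\bar\beta_k=\sum_{a\ge k}\beta_a .
\]
The rate constraint gives $x+\sum_ac_a\rho_a\le r$, that is,
\begin{align}
\frac{x}{1-\eta}+\sum_ac_a\beta_a\le\frac r{1-\eta}. \label{eq:budget}
\end{align}

Give the decoder the whole observation of the last encoder. Then apply Lemma \ref{lem:bank} to each bank in turn, with $W=X_S$ and with $W'$ the rest of the decoder's data. After these replacements the layers are independent.

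Consider one layer of type $k$ and drop its index. Let $T^*=\{j:E_j=1\}$ and $T=\{j:E_jE_j'=1\}$, and let $U^n$ equal $Z^n$ on $T$ and zero elsewhere. Apart from data independent of everything else, the decoder sees $T$, $T^*$ and
\[
O_0=(U^n+b_0,M_0),\qquad O_a=\big((U^n+b_a)_{T^*},M_a\big)\quad\text{for }k\le a\le\ell-1.
\]
More generally, let $T$ retain each element of $T^*$ independently with probability $t\in[0,1]$, and define the polynomials
\[
\Gamma_k(t)=\frac1{\eta n}\,I\big(Z^n;O_0,(O_a)_{k\le a\le\ell-1}\,\big|\,T,T^*\big),\qquad k\in[\ell].
\]
Conditioning on $Z_S$ has the effect of replacing $T$ by $T\setminus S$. The total error from Lemma \ref{lem:bank} is at most $\ell C_0n\sqrt L=nN\cdot o(1)$. So, for $S$ of density $\delta$, the chain rule gives
\begin{align}
\frac{I(X_S;F|S)}{nN}\le\eta\sum_k\frac{\Gamma_k(t_k)-\Gamma_k((1-\delta)t_k)}{t_k}+o(1). \label{eq:reduce}
\end{align}
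We need three properties of the $\Gamma_k$.
\begin{enumerate}
\item[(a)] \emph{$\Gamma_k$ is concave, $\Gamma_k(0)=0$ and $0\le\Gamma_k'\le1$.}
Fix $T^*$, and let $\tilde O$ be the decoder's data when $T=T^*$. For a fixed $T\subseteq T^*$, the information in the definition of $\Gamma_k$ equals $I(Z_T;\tilde O|Z_{T^*\setminus T})$. Adding a new element $j$ to $T$ increases it by $I(Z_j;\tilde O,Z_{T^*\setminus(T\cup\{j\})})$. This increment lies in $[0,1]$ and is nonincreasing in $T$. The derivative in $t$ is the sum of the mean increments over $j\in T^*$, and $\mathbb E|T^*|=\eta n$.

\item[(b)] \emph{$\Gamma_\ell\le x$.}
Indeed, $I(Z^n;O_0|T,T^*)\le n-H(b_0|M_0)=n\rho_0$.

\item[(c)] \emph{$\Gamma_k(t)\le\Gamma_{k+1}(t)+t\beta_k$.}
The $O_a$ are conditionally independent given $(Z^n,T,T^*)$. So $O_k$ adds at most
\[
I(Z^n;O_k|T,T^*)=I\big((b_k)_T;M_k\,\big|\,(b_k)_{T^*\setminus T},T,T^*\big)=\iota(\eta)-\iota(\eta-\eta t),
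\]
where $\iota(u)=I((b_k)_{S_u};M_k|S_u)$ and $S_u$ has density $u$. The bits of $b_k$ are independent, so the increments of $S\mapsto I((b_k)_S;M_k)$ are nondecreasing in $S$. Thus $\iota$ is convex and nonnegative, with $\iota(1)=n\rho_k$. The difference above is therefore at most $\eta t\,n\rho_k/(1-\eta)$.
\end{enumerate}
Consequently the functions $\Psi_k(t)=\Gamma_k(t)-t\bar\beta_k$ are concave, vanish at $0$, and satisfy
\begin{align}
\Psi_1\le\Psi_2\le\dots\le\Psi_\ell\le x. \label{eq:Psi}
\end{align}

\medskip\noindent\emph{Step 5: The two converses.}
Let $u\mapsto\gamma+\mu u$ be a line lying above $\sigma$ on $[0,\infty)$, and put $k^*=\lceil\gamma/\eta\rceil$. By \eqref{eq:tc},
\begin{align}
\eta\,[k-k^*]^+\le\mu\min\{t_k,c_k\},\qquad\text{and hence}\qquad\eta\sum_{k>k^*}\bar\beta_k\le\mu\sum_ac_a\beta_a. \label{eq:line}
\end{align}

For sequence reproductions, take the tangent to $\phi$ at $r$, which lies above $\sigma$ because $\sigma\le\phi$. Then $\gamma=w(r)$, and \eqref{eq:quantile} gives $\eta\sum_{k>k^*}1/t_k\le\mu$. Use \eqref{eq:reduce} with $\delta=1$. Bound $\Gamma_k(t_k)/t_k$ by $1$ for $k\le k^*$, and by $x/t_k+\bar\beta_k$ for $k>k^*$. By \eqref{eq:line} and \eqref{eq:budget},
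\begin{align}
\frac{I(X^n;F)}{nN}\le\gamma+\eta+\frac{\mu r}{1-\eta}+o(1)\le\frac{\phi(r)}{1-\eta}+\eta+o(1). \label{eq:convseq}
\end{align}

For product reproductions, take the tangent to $\sigma$ at $r$. Put $s_k=(1-\eta)t_k$, $s_0=0$, and
\[
y_k=\max\{0,\Psi_k'(s_k),\dots,\Psi_{\ell-1}'(s_{\ell-1})\},\qquad y_\ell=0 .
\]
We claim that
\begin{align}
\sum_k(s_k-s_{k-1})\,y_k\le x. \label{eq:telescope}
\end{align}
Let $k_1<k_2<\cdots$ be the indices with $y_k=\Psi_k'(s_k)>0$, and set $k_0=0$ and $\Psi_0(0)=0$. Then $y_k=y_{k_i}$ for $k_{i-1}<k\le k_i$, and $y_k=0$ beyond the last $k_i$. By concavity and \eqref{eq:Psi},
\[
(s_{k_i}-s_{k_{i-1}})\,y_{k_i}\le\Psi_{k_i}(s_{k_i})-\Psi_{k_i}(s_{k_{i-1}})\le\Psi_{k_i}(s_{k_i})-\Psi_{k_{i-1}}(s_{k_{i-1}}).
\]
Summing over $i$ proves \eqref{eq:telescope}.

Since $y_k$ is nonincreasing, summation by parts with \eqref{eq:line} and \eqref{eq:telescope} gives
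\[
\eta\sum_{k>k^*}y_k=\sum_k(y_k-y_{k+1})\,\eta\,[k-k^*]^+\le\mu\sum_k(y_k-y_{k+1})\,t_k\le\frac{\mu x}{1-\eta}.
\]
Now use \eqref{eq:super} and \eqref{eq:reduce} with $\delta=\eta$, followed by (a), \eqref{eq:line} and \eqref{eq:budget}:
\begin{align}
\frac1{nN}\sum_{j=1}^nI(X_j;F)&\le\eta\sum_k\Gamma_k'(s_k)+o(1)\notag\\
&\le\eta k^*+\eta\sum_{k>k^*}(y_k+\bar\beta_k)+o(1)\le\frac{\sigma(r)}{1-\eta}+\eta+o(1). \label{eq:convprod}
\end{align}
Recall that $J=(1-\eta)N$. Taking first $\ell$ and then $N$ large in \eqref{eq:ach}, \eqref{eq:convseq} and \eqref{eq:convprod} shows that $(\sigma,\phi)$ is realizable.
\end{proof}

\subsection{An Example: Two encoders and a carry bit}

The networks above have many encoders, but two suffice for a gap. Let $Y_1$ be uniform on $\mathbb Z_4$, let $C\sim\mathrm{Bernoulli}(p)$ and let $V\sim\mathrm{Bernoulli}(\frac12)$, all independent. Define, in $\mathbb Z_4$,
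\[
X=C+2V,\qquad Y_2=Y_1+X .
\]
Lossless recovery of such differences by group codes was studied by Krithivasan and Pradhan \cite{KP}.

\begin{theorem}\label{thm:z4}
Let $\frac14\le p<\frac12$ and $h=h_2(p)$. For $h<r\le2h$,
\[
\Is(r,r)=r,\qquad\Ip(r,r)\le r-\frac{(1-h)(r-h)}{8-h}.
\]
\end{theorem}

For $p=\frac14$ and $r=2h$, the gap exceeds $0.02$ bits.

\begin{proof}
Since $Y_2$ is independent of $X$, every code of rates $(r,r)$ satisfies
\begin{align}
I(X^n;F)\le H(F_1|Y_2^n)\le nr-I(F_1;Y_2^n). \label{eq:cut}
\end{align}
To attain $r$, let both encoders apply, over $\mathbb Z_4$, one uniformly random zero-one matrix $\mathsf H$ with $k=\lfloor rn/2\rfloor\le hn$ rows. The decoder learns $\mathsf HX^n$. For each value of the matrix,
\[
H(\mathsf HX^n)\ge H(\mathsf HC^n\bmod2)+H(\mathsf HX^n|C^n).
\]
The first term has mean $k-o(n)$ by the leftover hash lemma. The second is the rank of $\mathsf H$ over $\mathbb F_2$, and also has mean $k-o(n)$. Hence $\Is(r,r)=r$.

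Now take any code of rates $(r,r)$, and write $\frac1n\sum_jI(X_j;F)=r-\epsilon$. Then $I(X^n;F)\ge n(r-\epsilon)$, so \eqref{eq:cut} gives
\begin{align}
I(F_1;Y_2^n)\le n\epsilon. \label{eq:mask}
\end{align}
Each $F_i$ is independent of $X^n$, so we also have
\begin{align}
H(F_1|F_2,X^n)+H(F_2|F_1,X^n)&=2H(F|X^n)-H(F_1)-H(F_2)\notag\\
&\le H(F_1)+H(F_2)-2I(X^n;F)\le2n\epsilon. \label{eq:align}
\end{align}

We first deduce that the fibers of $g_1$ behave like cosets. Let $Y,Y',Y''$ be independent and uniform on $\mathbb Z_4^n$, with images $M,M',M''$ under $g_1$. For fixed $a,a'\in\mathbb Z_4^n$, passing through $g_2(Y+a)$ and translating $Y$ in the last term gives
\[
H\big(g_1(Y+a-a')\big|g_1(Y)\big)\le H\big(g_2(Y+a)\big|g_1(Y)\big)+H\big(g_1(Y)\big|g_2(Y+a')\big).
\]
Since $p\ge\frac14$, two copies of $C$ can be coupled so that they differ with probability $\frac12$. With independent copies of $V$, this couples two copies of $X^n$ so that their difference is uniform. Average $(a,a')$ over this coupling and use \eqref{eq:align}. As $Y-Y'$ is uniform and independent of $Y'$, we obtain
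\[
\Delta:=H(Y-Y'|M,M')-H(Y|M)=H(M|M',Y-Y')\le2n\epsilon .
\]

Next we pass from $Y'$ to $2Y'$, by a standard argument for dilates (cf.\ \cite{GGMT}). With all entropies conditioned on $(M,M',M'')$,
\begin{align*}
H(Y-2Y')+H(Y'')&\le H(Y-Y'-Y'')+H(Y''-Y'),\\
H(Y-Y'-Y'')-H(Y-Y')&\le H(Y-Y'')-H(Y).
\end{align*}
These inequalities are justified as follows:
\begin{itemize}
\item The two variables on the right of the first line add up to $Y-2Y'$, and they determine $Y''$ given $(Y,Y')$.
\item The second line is the Kaimanovich--Vershik inequality \cite{KV}, which is the data processing inequality $I(Y'';Y-Y''-Y')\le I(Y'';Y-Y'')$.
\end{itemize}
Together they give $H(Y-2Y'|M,M')-H(Y|M)\le3\Delta\le6n\epsilon$.

Let $S$ have density $1-h$. We may now apply Lemma \ref{lem:absorb} of Appendix \ref{app:lemmas} with noises $Y_1^n$ and $-2Y'$, to get
\[
I(X_S;F|S)\le I(X_S;X^n+Y_1^n,F_1|S)\le I(X_S;X^n-2Y',M'|S)+6n\epsilon .
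\]
Write $b=Y'\bmod2$. Observing $X^n-2Y'$ is the same as observing $C^n$ and $V^n\oplus b$. Since $V^n$ is uniform, the last mutual information equals
\[
(1-h)nh+I(b_S;M'|S).
\]
By Lemma \ref{lem:bsc} of Appendix \ref{app:lemmas} and \eqref{eq:mask},
\[
I(b_S;M'|S)\le I(Y_2^n\bmod2;F_1)\le n\epsilon .
\]
Finally, \eqref{eq:super} yields $(1-h)(r-\epsilon)\le(1-h)h+7\epsilon$, which is the claimed bound.
\end{proof}

\section{Multiterminal Source Coding}\label{sec:mt}

We turn to the problem in which each observation $Y_i$ is reproduced with its own distortion $D_i$. As usual, the achievable region is the closure of the set of rate distortion vectors attained by codes. For two sources the product and sequence regions coincide \cite{CW}.

Consider the three sources of K\"orner and Marton \cite{KM}. The bit $Y_1$ is uniform, $Y_3\sim\mathrm{Bernoulli}(p)$ is independent of it, and $Y_2=Y_1\oplus Y_3$. Assume $0<p<\frac12$, and let $h=h_2(p)$.

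\begin{theorem}\label{thm:km}
For these sources, consider a nonnegative vector $(R_1,R_2,R_3,D_1,D_2,D_3)$ with $D_3=0$, and let $\alpha=[1-\min\{D_1,D_2\}]^+$. It is achievable with sequence reproductions if and only if
\begin{align}
\min\{R_1,R_2\}+R_3\ge h,\qquad R_1+R_2\ge\alpha,\qquad R_1+R_2+R_3\ge h+\alpha. \label{eq:kmseq}
\end{align}
It is achievable with product reproductions if and only if, in addition,
\begin{align}
R_1+R_2+2R_3\ge2h+(1-h)\alpha. \label{eq:kmprod}
\end{align}
\end{theorem}

\begin{proof}
We begin with achievability. All hashes are uniformly random linear maps, and we suppress arbitrarily small increases in rate. Recall that a common hash of $Y_1^n$ and $Y_2^n$ yields the same hash of $Y_3^n$, and that hashes of total rate $h$ determine $Y_3^n$ with vanishing error probability \cite{KM}. By Fano's inequality, a decoded sequence has vanishing distortion in both problems.

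For sequence reproductions, let $k=[h-R_3]^+$. Encoders $1$ and $2$ send a common hash of rate $k$, and every encoder spends its remaining rate on an independent hash. The decoder recovers $Y_3^n$. It then holds a hash of $Y_1^n$ of rate $R_1+R_2-k\ge\alpha$, so $H(Y_1^n,Y_2^n|F)\le n(1-\alpha)+o(n)$.

For product reproductions, let $k=[(1-\alpha)h-R_3]^+$. On a fraction $1-\alpha$ of the coordinates, recover only $Y_3$, using rates $(k,k,(1-\alpha)h-k)$. The rates left over are
\[
R_1'=R_1-k,\qquad R_2'=R_2-k,\qquad R_3'=[R_3-(1-\alpha)h]^+ .
\]
They are nonnegative and satisfy
\[
\min\{R_1',R_2'\}+R_3'\ge\alpha h,\qquad R_1'+R_2'\ge\alpha,\qquad R_1'+R_2'+R_3'\ge\alpha(1+h).
\]
If $k=0$ these inequalities are \eqref{eq:kmseq}. If $k>0$, the first follows from \eqref{eq:kmseq} and the other two from \eqref{eq:kmprod}. By the Slepian--Wolf theorem for three sources \cite{EGK}, all three can be recovered on the other coordinates.

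For the converse, assume by symmetry that $D_1\le D_2$. Take codes approaching the given vector. We omit terms that vanish after division by $n$, so that $I(Y_3^n;F)=nh$. Since $Y_2$ and $Y_3$ are independent, $nh\le H(F_1|Y_2^n)+H(F_3)$. Therefore
\begin{align}
0\le I(F_1;Y_2^n)\le n(R_1+R_3-h), \label{eq:km1}
\end{align}
and likewise with $1$ and $2$ exchanged. Since $Y_1$ and $Y_3$ are independent,
\[
n\alpha\le I(Y_1^n;F)\le H(F|Y_3^n).
\]
The right side is at most $n(R_1+R_2)$, and it equals $H(F)-nh$. This proves \eqref{eq:kmseq}.

To prove \eqref{eq:kmprod}, let $\tilde Y^n$ be $Y_1^n$ plus a \emph{fresh} $\mathrm{Bernoulli}(p)$ sequence. Then $(\tilde Y^n,F_1)$ has the law of $(Y_2^n,F_1)$ and is independent of $Y_3^n$. Hence
\begin{align*}
I(\tilde Y^n;F)&\le I(\tilde Y^n;F_1|Y_3^n)+H(F|F_1,Y_3^n)\\
&=I(Y_2^n;F_1)+H(F)-nh-H(F_1)\\
&\le n(R_1+R_2+2R_3-2h),
\end{align*}
where the last step uses \eqref{eq:km1}. On the other hand, for product reproductions, Lemma \ref{lem:bsc} and \eqref{eq:super} give
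\[
I(\tilde Y^n;F)\ge(1-h)\sum_{j=1}^nI(Y_{1,j};F)\ge(1-h)\,n\alpha .\qedhere
\]
\end{proof}

\begin{remark}
Suppose $R_3=D_3=0$ and $R_1,R_2\ge h$. The least $D_1$ is $[1+h-R_1-R_2]^+$ for sequence reproductions, and exactly $1/(1-h)$ times as large for product reproductions. At $R_1=R_2=h$ the two values are $1-h$ and $1$. With a second distortion constraint in force, the gap for one binary source can thus be arbitrarily close to its whole entropy.
\end{remark}

\section{Concluding Remarks}\label{sec:conc}

Theorem \ref{thm:main} describes the relation between the two sum-rate curves when the number of encoders is unrestricted. It does not give the worst case for a fixed number. The gap is zero for one encoder, and Theorem \ref{thm:z4} shows that it can be positive for two. We do not know whether $\Is/\Ip$ is bounded over all two-encoder networks. The bank construction does not settle this, since an encoder holding all the bits of a bank could compute the mask of each layer and treat the layers differently. It would also be of interest to extend Theorem \ref{thm:km} to $D_3>0$.

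\appendix

\section{Two Lemmas on Additive Noise}\label{app:lemmas}

The first lemma says that if adding $\xi'$ barely increases the entropy of $\xi$, then $\xi$ hides almost everything that $\xi'$ hides.

\begin{lemma}\label{lem:absorb}
Let $(U,W,W')$, $(\xi,M)$ and $(\xi',M')$ be independent, with $U,\xi,\xi'$ in a finite abelian group. Then
\[
I(W;U+\xi,M|W')\le I(W;U+\xi',M'|W')+H(\xi+\xi'|M,M')-H(\xi|M).
\]
\end{lemma}

\begin{proof}
Condition throughout on $(W',M,M')$. We have
\[
I(W;U+\xi)\le I(W;U+\xi+\xi')+I(W;\xi'|U+\xi+\xi').
\]
The first term is at most $I(W;U+\xi')$ by data processing. The second is at most
\[
I(W,U,\xi+\xi';\xi')=I(\xi+\xi';\xi')=H(\xi+\xi')-H(\xi).\qedhere
\]
\end{proof}

The second lemma is a known comparison of the binary symmetric and erasure channels under uniform inputs (cf.\ \cite{Nair}).

\begin{lemma}\label{lem:bsc}
Let $b$ be uniform on $\mathbb F_2^n$ and jointly distributed with $M$. Let $C^n$ be an independent i.i.d.\ $\mathrm{Bernoulli}(p)$ sequence, and let $S$ have density $1-h$, where $h=h_2(p)$. Then $I(b_S;M|S)\le I(b\oplus C^n;M)$.
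\end{lemma}

\begin{proof}
By Mrs.\ Gerber's lemma \cite{WZ}, the output entropy of a binary symmetric channel is a convex function of its input entropy $u\in[0,1]$. It therefore lies below the chord $h+(1-h)u$. Thus
\[
I(W;b_j\oplus C_j)\ge(1-h)\,I(W;b_j)
\]
whenever $C_j$ is independent of $(W,b_j)$. The right side is the information that passes through a channel of erasure probability $h$.

Now replace the symmetric channels by erasure channels one coordinate at a time. The outputs $O_{\setminus j}$ of the other coordinates are independent of the $j$th output $O_j$, so $I(M;O_j|O_{\setminus j})=I(M,O_{\setminus j};O_j)$. Taking $W=(M,O_{\setminus j})$ shows that no replacement increases the information about $M$.
\end{proof}

\section{Reducing a Bank to Identical Layers}\label{app:bank}

The argument below was suggested by the technique of Flanders \cite{Fl} for spaces of matrices of bounded rank. There one passes to the kernel of a generic member of the space. Here we discard a few random messages.

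\begin{proof}[Proof of Lemma \ref{lem:bank}]
Write $\omega=(v,\kappa)$ for the index of an encoder, $b_\omega\in\mathbb F_2^n$ for its sequence and $g_\omega$ for its encoding function. Let $\omega+\mathbf e_l=(v+\mathbf e_l,\kappa)$, where $\mathbf e_l$ is the $l$th unit vector.

Take $b$ and $\omega$ independent and uniform, and put $M=(\omega,g_\omega(b))$. Then $I(b;M)=n\rho$. For $k$ independent copies of $(b,M)$, let $H_k$ be the entropy of the sum of the $b$'s given all the $M$'s. Put $\nu=\lceil\sqrt L\rceil$. Since $0\le H_k\le n$, we can fix $k\in[\nu]$ with
\begin{align}
H_{k+1}-H_k\le n/\nu. \label{eq:pigeon}
\end{align}

Draw indices $\omega_i=(v_i,\kappa_i)$, $i\in[k]$, independently and uniformly, and regard them as fixed for the moment. Using fresh uniform sequences $b_{i,l}$, define
\[
\xi_l=\sum_{i=1}^kb_{i,l},\qquad\tilde M_l=\big(g_{\omega_i+\mathbf e_l}(b_{i,l})\big)_{i\in[k]},\qquad O=(U_l^n+\xi_l,\tilde M_l)_{l\in[L]} .
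\]

Suppose that the $k(L+1)$ indices $\omega_i$ and $\omega_i+\mathbf e_l$ are distinct. Then we may take $b_{i,l}=b_{\omega_i+\mathbf e_l}$. Discarding the messages of $\omega_1,\dots,\omega_k$ loses at most $kn$ bits. With $b_i'=b_{\omega_i}+\sum_lb_{i,l}$, the output in layer $l$ is
\[
A_l^n=U_l^n+\xi_l+\sum_{i=1}^kv_{i,l}\,b_i'+\sum_{\text{other }\omega=(v,\kappa)}v_l\,b_\omega .
\]
The $b_i'$ and the other $b_\omega$ are jointly independent of $(W,W',O)$. Together with $O$ they determine $A^n$ and all the remaining messages. Therefore
\begin{align}
I(W;A^n,F_{\mathcal B}|W')\le I(W;O|W')+\nu n. \label{eq:discard}
\end{align}
The indices fail to be distinct with probability at most $\nu^2(L+1)^22^{-L}$. In that case we bound the left side of \eqref{eq:discard} by $H(A^n)\le nL$, which is valid because $F_{\mathcal B}$ is independent of $(W,W')$.

Finally, use Lemma \ref{lem:absorb} to replace $(U_l^n+\xi_l,\tilde M_l)$ by $(U_l^n+b^{(l)},M^{(l)})$ in $O$, one layer at a time, including the other layers in the conditioning. The $l$th replacement costs at most
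\[
H(\xi_l+b^{(l)}|\tilde M_l,M^{(l)})-H(\xi_l|\tilde M_l).
\]
For each $l$, the indices $\omega_1+\mathbf e_l,\dots,\omega_k+\mathbf e_l$ are independent and uniform. The mean of this cost over the draw is therefore $H_{k+1}-H_k$. By \eqref{eq:pigeon}, the total mean error is at most
\[
n\Big(\nu+\frac L\nu+L\nu^2(L+1)^22^{-L}\Big)\le C_0\,n\sqrt L .\qedhere
\]
\end{proof}

\end{document}
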